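# Local exact sampling of stationary Hawkes processes with heavy-tailed fertility rates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the fertility rate of a Hawkes process is heavy-tailed, no finite stretch of the ancestor process shows that the older ancestors can be ignored. We ask whether another use of the randomness removes this defect. Is there a time-homogeneous rule that reads a Poisson noise in a finite, random, two-sided neighbourhood of a window and returns the exact stationary process in that window? In other words, is the process a finitary factor of a Poisson process?

For subcritical linear marked Hawkes processes whose fertility rate is nonincreasing beyond a fixed age, such a rule exists if and only if the number of unit intervals visited by a cluster has an exponential moment. No moment of the extinction time is needed. The rule also exists for every subcritical unmarked process with a directly Riemann integrable rate. For the Omori law with exponent $p>1$ and random productivity $k$, the criterion becomes $\mathbb E\exp(\theta k^{1/p})<\infty$ for some $\theta>0$. Thus the subcritical ETAS model has such a rule when magnitudes are bounded. It has none when magnitudes follow the unbounded Gutenberg–Richter law and productivity grows exponentially with magnitude. The construction proves existence and gives no useful bound on the cost.

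## 1 The problem

Consider a stationary point process $N$ with event times $T_n$, i.i.d. marks $Z_n$ in a standard Borel space, and stochastic intensity
$$\lambda(t)=\nu+\sum_n h(t-T_n,Z_n).$$
Here $\nu>0$, and the fertility rate $h\ge0$ is measurable and vanishes for $t\le0$.

In the branching description [6], ancestors arrive as a Poisson process of rate $\nu$, and each founds an independent cluster. In a cluster, an event with mark $z$ has children at rate $h(t,z)$ at age $t$. We write $N_0$ for a cluster founded at time $0$, ancestor included, and $T_E$ for its extinction time. The intervals $[n,n+1)$, $n\in\mathbb Z$, are called *cells*, and
$$D=\#\{n\ge0:\ N_0[n,n+1)>0\}$$
is the number of cells visited by the cluster. In seismological terms, $T_E$ is the duration of an aftershock sequence and $D$ is its number of active days.

The exact algorithms of Møller and Rasmussen [9] and Chen [4] use a light tail for $h$. This excludes the Omori law of the ETAS model [10],
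$$h(t,z)=k(z)\,g(t),\qquad g(t)=\frac{H}{(\kappa+t)^p}\quad(t>0),\qquad H,\kappa>0,\ p>1. \tag{1}$$
The note [S], building on [3], therefore discards the ancestors born before a time $-a$ and bounds the probability of an error. As it observes, the number of ancestors that matter depends on the entire past.

For a prescribed bounded window, one can avoid the difficulty by generating each cluster from one of its points in the window; see for instance [11, §S6.1]. Such a sampler is anchored at its window. It can be extended to adjacent windows in turn, but an origin is then singled out, and a distant window depends on everything generated before it. We ask for a rule which, like the branching construction, treats all times alike, and which nevertheless knows when it has read enough.

Let $\Pi$ be a unit rate Poisson process on $\mathbb R$ with i.i.d. uniform labels, and let $\Pi_r$ be its restriction to $[-r,r]$.

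**Definition 1 (Local exact sampler).** A function $X$ of $\Pi$ is *local* if there are events $E_r\in\sigma(\Pi_r)$, $r\in\mathbb N$, with $\mathbb P(\bigcup_rE_r)=1$, such that on $E_r$ the variable $X$ agrees almost surely with a function of $\Pi_r$. The first $r$ for which $E_r$ occurs is the *radius*. A *local exact sampler* of $N$ is a measurable map $\Phi$, commuting with time shifts, such that $\Phi(\Pi)$ has the law of $N$ and its restriction to every bounded interval is local.

With such a sampler, different windows can be computed separately from the same noise, and the results are parts of one stationary realisation. In ergodic theory $\Phi$ is called a finitary coding; see [2] for its relation to coupling from the past.

Two earlier works are close to this question. Angel and Spinka [1] give a direct construction of finitary codings for countable ergodic Markov chains with exponential return times. Spinka [13] studies the union of a Poisson process of finite subsets of the lattice. He proves that it has a finitary coding when the size of the sets has enough exponential moments (all of them, for instance), and that some exponential moment is necessary. He asks for a necessary and sufficient condition.

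An Omori cluster falls between these results. Its extinction time has no exponential moment. The variable $D$ never has all exponential moments, because a line of descent through $n$ consecutive cells has probability at least $e^{-Cn}$. We borrow from [13] the idea of certifying the absence of large clusters with a sparse dominating field, and from [1] the idea of thinning regeneration times.

Besides the multivariate Mecke formula [8, Chapter 4], we use the following known result.

**Lemma 1 (Poisson domination [12], [5]).** *Let $\lambda$ be a finite diffuse measure on a standard Borel space. Let $\xi$ be a point process whose density with respect to the Poisson law of intensity $\lambda$ is proportional to $L$. Suppose that $L(\zeta+\delta_x)\le K(x)L(\zeta)$ for all $\zeta,x$, with $\int K\,d\lambda<\infty$. Then $\xi$ can be realised as a subset of a Poisson process of intensity $K\lambda$.*

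The coupling is the equilibrium of two ordered birth-and-death processes, so it depends measurably on parameters.

Of the following conditions, H1 is assumed throughout, while H2 and H3 are alternatives.

**H1** $\ \bar h=\mathbb E\int_0^\infty h(t,Z)\,dt<1$.

**H2** There is an integer $t_0\ge1$ such that $h(\cdot,z)$ is nonincreasing on $(t_0,\infty)$ for every $z$.

**H3** $\ h(t,z)=k(z)g(t)$, where $g$ is directly Riemann integrable and $\mathbb Ee^{\theta k(Z)}<\infty$ for some $\theta>0$.

The main result, Theorem 9, states that under H2 a local exact sampler exists if and only if $\mathbb Ee^{\theta D}<\infty$ for some $\theta>0$, however small. Under H3 one always exists. This covers every process considered in [S], without the assumptions of subexponentiality and finite mean made there. Theorem 10 evaluates the criterion for the model (1).

## 2 The local sample; simple bounds

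Let $V_n$ be the number of cells in $[0,n)$ containing no point of $N$. Consider three properties.

- **(a)** $N$ has a local exact sampler.
- **(b)** For some $\delta\in(0,1)$, we have $\mathbb P(V_n\le\delta n)\le e^{-\delta n}$ for all large $n$.
- **(c)** $\mathbb Ee^{\theta D}<\infty$ for some $\theta>0$.

The first lemma is a continuous-time counterpart of the necessary condition in [13].

**Lemma 2.** *(a) implies (b), and (b) implies (c).*

*Proof.* The number of clusters meeting $[0,1)$ is Poisson with mean at most $\nu/(1-\bar h)$, so $\mathbb P(N[0,1)=0)>0$. Under (a), some event of positive probability in some $\sigma(\Pi_r)$ therefore forces $N[0,1)=0$. Its shifts by multiples of $3r$ are independent, and Hoeffding's inequality gives (b).

Assume (b). Let $F$ be the Lebesgue measure of the set of $x$ such that $x+N_0$ meets $[0,1)$. Considering the even and the odd cells separately gives $D\le2F$.

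Fix an integer $m\ge1$ with $p_m=\mathbb P(m\le F<m+1)>0$. Choose $\ell$ such that the class of clusters $\{m\le F<m+1,\ T_E\le\ell\}$ has probability $p'\ge p_m/2$. Put $K=\log(2/\delta)$. Define a law $\mathbb Q$ by changing the arrival rate of this class on $[-\ell,n]$ from $\nu p'$ to $K/m$.

Under $\mathbb Q$, each cell of $[0,n)$ is empty with probability at most $e^{-K}=\delta/2$. Hence $\mathbb Q(V_n\le\delta n)\ge1/2$. The relative entropy satisfies
$$\mathrm{Ent}(\mathbb Q|\mathbb P)\le(n+\ell)\Big(\frac Km\log\frac K{m\nu p'}+\nu p'\Big).$$
Apply the inequality $\mathbb Q(A)\log(1/\mathbb P(A))\le\mathrm{Ent}(\mathbb Q|\mathbb P)+\log2$ and let $n\to\infty$. This gives
$$\frac\delta2\le\frac Km\log\frac K{m\nu p'}+\nu p'.$$
For large $m$ we have $\nu p'\le\delta/4$, and then $p_m\le\frac{2K}{m\nu}e^{-\delta m/(4K)}$. This proves (c). ∎

For $n\ge1$, let $\mathcal F_n$ be the marked history of $N_0$ strictly before time $n$. Summing over the events of $N_0$, set
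$$\rho_n(s)=\sum_{T_i<n}h(n+s-T_i,Z_i),\qquad u_n=1-\exp\Big(-\int_0^1\rho_n\Big),\qquad U=\sum_{n\ge1}u_n .$$

**Lemma 3.** *$D$ has an exponential moment if and only if $U$ has one.*

*Proof.* Let $a_n=1\{N_0[n,n+1)>0\}$, so that $\mathbb E[a_n|\mathcal F_n]=u_n$. For every real $s$, the partial products of $\exp(sa_n-(e^s-1)u_n)$ form a supermartingale. Thus
$$\mathbb E\exp\big(s(D-1)-(e^s-1)U\big)\le1 .$$
Apply the Cauchy–Schwarz inequality, once with $s>0$ and once with $s<0$. ∎

## 3 Towards an exact sampler

We first replace the cluster by a branching process with uniform delays.

**Definition 2 (Interval model).** Fix $\varepsilon\in(0,1]$. Individuals have i.i.d. types. A type consists of a length $\tau\ge0$, a list of $d\ge0$ bounded intervals $I\subset[0,\infty)$ of positive length, called *targets*, and possibly further data. An individual born at $x$ *occupies* $[x,x+\tau]$. Through each target $I$ it has a Poisson$(\varepsilon)$ number of children, born at independent uniform points of $x+\tau+I$. We require:

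- **M1** $\ \varepsilon\,\mathbb Ed<1$, and $\tau+d$ has an exponential moment.
- **M2** For every $R$ there is $\ell$ such that, almost surely, every target with $\sup I>\ell$ has $|I|\ge R$.

The family tree of an individual born at $0$ is denoted by $T$, and its law by $P$.

**Proposition 4 (Reduction).** *Assume either H2 and (c), or H3. Then there is an interval model whose tree $T$ measurably determines a copy of $N_0$ lying in the set occupied by $T$.*

*Proof.* Assume H2 and (c). Let $\tau$ be the first integer $n\ge1$ such that $N_0[n-t_0,n)=0$ and $\int_0^1\rho_n\le1$. The first requirement fails for at most $t_0D$ values of $n$, and the second fails only if $u_n>1/2$. So $\tau\le1+t_0D+2U$, which has an exponential moment by Lemma 3.

By H2, $\rho=\rho_\tau$ is nonincreasing on $(0,\infty)$. Given $\mathcal F_\tau$, the children born after $\tau$ to events before $\tau$ form a Poisson process of intensity $\rho(\cdot-\tau)$. Each cell has mass at most $1$ for this intensity, so $\mathbb E[D|\mathcal F_\tau]\ge\frac12\int\rho$. By Jensen's inequality, $\int\rho$ has an exponential moment.

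Each of these children founds an independent cluster, which we stop in the same way, and so on. This divides $N_0$ into groups that form a Galton–Watson tree of mean $\mathbb E\int\rho$. The expected number of groups is at most $1/(1-\bar h)$, hence $\mathbb E\int\rho<1$.

Being nonincreasing, $\rho$ is almost everywhere equal to $\int s^{-1}1_{(0,s)}\,\pi(ds)$, where $\pi(ds)=-s\,d\rho(s)$ has mass $\int\rho$. Let a type consist of:

- the cluster stopped at $\tau$;
- targets $(0,s)$, where $s$ runs over a Poisson process of intensity $\pi/(1-e^{-\varepsilon})$;
- an independent uniform label.

M2 is immediate. M1 holds for small $\varepsilon$, since $\varepsilon/(1-e^{-\varepsilon})\to1$. In every target that has children, keep only the child with the smallest label. Given the stopped cluster, the kept children are Poisson with intensity $\rho(\cdot-\tau)$. The kept individuals therefore reproduce the groups of $N_0$.

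Now assume H3, and fix $\eta>0$. Choose a mesh $a$ whose upper Riemann sum satisfies $\sum_i ag_i<\int g+\eta$. Choose $i_1<i_2<\cdots$, with $i_r$ divisible by $2^r$ and $\sum_{i\ge i_r}ag_i\le\eta4^{-r}$. Between the indices $i_r$ and $i_{r+1}$, merge the mesh intervals into groups of $2^r$. Taking suprema on the merged intervals gives a majorant $\bar g=\sum_nc_n1_{I_n}$ of $g$, with $|I_n|\to\infty$ and $\int\bar g\le\int g+2\eta$.

Take $\tau=0$. An individual of mark $z$ receives the target $I_n$ a Poisson number of times, with mean $k(z)c_n|I_n|/(1-e^{-\varepsilon})$. For small $\eta$ and $\varepsilon$, M1 and M2 hold. Select one child from each nonempty target as before. Using a second label, keep it with probability $g/\bar g$ evaluated at its delay. ∎

It remains to construct a Poisson process of trees, with intensity $\nu\,dx\,P(dT)$, so that the trees occupying part of any given bounded set are local. We shall build lists $W_1,W_2,\dots$ of candidate fragments. Each list is assembled from fragments of the preceding one and contains all the trees not yet settled. The density of the lists tends to zero, and the sampler stops when its window meets no candidate.

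### Levels and candidate lists

For a finite set $\gamma$ of individuals, put $\|\gamma\|=\sum_{v\in\gamma}(1+\tau_v+d_v)$.

The variable $\|T\|$ has an exponential moment. Indeed, by M1 we have $\mathbb Ee^{\varepsilon d(x-1)}<x$ for $x>1$ close to $1$. Then $\mathbb Ee^{\theta(1+\tau+d)+\varepsilon d(x-1)}\le x$ for small $\theta$, and induction on the generations gives $\mathbb Ee^{\theta\|T\|}\le x$.

Fix $\beta\in(0,1]$ with $\mathbb Ee^{5\beta\|T\|}<\infty$, and write $\mathbb E^*f=\mathbb E[e^{4\beta\|T\|}f(T)]$. For $j\ge1$ set
$$\beta_j=\beta(1-2^{-j}),\qquad\delta_j=\beta_{j+1}-\beta_j,\qquad R_1=1,\qquad R_{j+1}=128R_j/\delta_j .$$
Choose $\beta\ge\theta_1>\theta_2>\dots>0$ with $\theta_j\,\mathbb E^*\|T\|\le\delta_j/8$.

Given thresholds $1\le\ell_1<\ell_2<\cdots\to\infty$, a target has *level* $j$ if $\ell_j<\sup I\le\ell_{j+1}$, and level $0$ if $\sup I\le\ell_1$. Let $n_j(\gamma)$ and $n_{\ge j}(\gamma)$ count the targets in $\gamma$ of level $j$ and of level at least $j$. Put $q_j=\mathbb E^*n_{\ge j}$. By dominated convergence and M2, we can choose $\ell_j$ so large that
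$$3q_j\le\delta_j/8,\qquad(\nu+2)R_jq_j\le\tfrac1{16},\qquad|I|\ge4R_j\ \text{ for all targets of level}\ge j. \tag{2}$$

A *$j$-piece* is an individual together with its descendants through targets of level less than $j$. It includes the types of its members, so its higher targets are visible, but their children are not. Let $P_j$ be the law of the $j$-piece at the root of $T$. Define
$$w_j(\gamma)=e^{\theta_j\|\gamma\|+3\beta n_{\ge j}(\gamma)},\qquad A_j(\gamma)=e^{(\theta_j-\theta_{j+1})\|\gamma\|+2\beta n_j(\gamma)},\qquad M_j=w_jP_j .$$
These weights are multiplicative over individuals, and
$$w_{j+1}A_j\,e^{\beta n_j}=w_j\le e^{4\beta\|\cdot\|}. \tag{3}$$
Since $w-1\le w\log w$ for $w\ge 1$,
$$1\le\int dM_{j+1}\le\int A_j\,dM_{j+1}\le\mathbb E\,w_j(T)\le1+\delta_j/4. \tag{4}$$

Next, take the points of $\Pi$ that are followed by a gap longer than $R_j$. Divide each interval between two successive such points, of length $l$ say, into $\lfloor l/R_j\rfloor$ equal parts. This gives a local partition $\mathcal B_j$ of $\mathbb R$ into *blocks* with lengths in $[R_j,2R_j)$.

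From now on we condition on the times of $\Pi$, so the partitions are fixed. Split each label of $\Pi$ into countably many independent uniform variables, and distribute them among the blocks that start between its point and the next one. Every block then has its own supply of fresh random variables.

Put $o_1=1$, and $o_j=1\{n_{\ge j}>0\}$ for $j\ge2$. A *system of level $j$*, denoted by $S_j$, consists of:

- i.i.d. integer *capacities* $C_B$, $B\in\mathcal B_j$, with $\mathbb P(C_B\ge2+n)=e^{-\beta_jn}$ for $n\ge0$;
- given the capacities, a Poisson process $W_j$ of $j$-pieces $\gamma$ rooted at points $x$, with intensity
$$\Big(\frac{C_B}{|B|}+\nu\,o_j(\gamma)\Big)dx\,M_j(d\gamma),\qquad x\in B. \tag{5}$$

**Proposition 5 (Refinement).** *From $S_j$ and fresh variables one can construct, by a rule commuting with shifts, a system $S_{j+1}$ and an independent Poisson process $Q_j$ of complete trees with intensity*
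$$\nu\,o_j(T)\,1\{n_{\ge j+1}(T)=0\}\,dx\,P(dT).$$
*The construction has the following properties.*

1. *Every individual of $W_{j+1}$ or $Q_j$ appears in $W_j$, with the same birth time and type.*
2. *Suppose that the capacities of $S_j$ and its pieces rooted in bounded sets are local. Then so are the capacities of $S_{j+1}$, and the members of $W_{j+1}$ and $Q_j$ that occupy part of a given bounded set.*

### The refinement step

Fix $j$. We first represent the desired pair $(S_{j+1},Q_j)$ by one Poisson process $\mathcal O$, whose intensity we call $\mu$. Its points, called *objects*, are of three kinds.

- *Primary* $(j+1)$-pieces have intensity $\nu\,o_j(\Gamma)\,dx\,M_{j+1}(d\Gamma)$.
- *Spare* $(j+1)$-pieces have intensity $(2/|B'|)\,dx\,M_{j+1}(d\Gamma)$ on each $B'\in\mathcal B_{j+1}$.
- A *bundle* has a *header* $(B',n)$, with $B'\in\mathcal B_{j+1}$ and $n\ge1$, which occurs at rate $e^{-\beta_{j+1}n}/n$. It carries a Poisson process of $(j+1)$-pieces with intensity $(n/|B'|)1_{B'}(x)\,dx\,M_{j+1}(d\Gamma)$.

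Let $C_{B'}$ be $2$ plus the sum of the integers $n$ in the headers at $B'$. It has the required law, by the compound Poisson representation of the geometric distribution.

Let $W_{j+1}$ consist of the spare pieces, the pieces in bundles, and the primary pieces with $n_{\ge j+1}>0$. The other primary pieces are complete trees. Keep each of them with probability $1/w_{j+1}$ to form $Q_j$. The resulting pair has the required joint law, so it suffices to construct $\mathcal O$ from $S_j$.

Cut every $(j+1)$-piece into $j$-pieces at its targets of level $j$. These $j$-pieces and the headers are called *elements*. Each element $e$ has a rate function $f_e$ and a span $J_e$.

- For a header, $f_e=n1_{B'}/|B'|$ and $J_e=\overline{B'}$.
- For a $j$-piece $\gamma$ rooted at $x$, $f_e=\varepsilon\sum_I1_I/|I|$, summed over its level-$j$ targets in their actual positions. Its span is $J_e=[x,x+\ell_{j+1}\|\gamma\|]$.

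The span contains the support of $f_e$ and everything the element occupies. The spans of the elements of one object thus have a closed interval as their union, which we call the span of the object.

Write the blocks of $\mathcal B_j$ as $B_k=[b_k,b_{k+1})$. Define the *loads* and the *cost* of an element by
$$d_k(e)=|B_k|\sup_{B_k}f_e,\qquad t_k(e)=1\{b_k\in J_e\},\qquad\operatorname{cost}(e)=\exp\Big(\beta_j\sum_kd_k(e)+c\sum_kt_k(e)\Big),$$
where
$$c=\min\Big\{\frac{\theta_j-\theta_{j+1}}{2\ell_{j+1}},\ \frac1{6R_{j+1}}\Big\}.$$
For a collection of elements, the loads add and the costs multiply.

**Lemma 6 (Mean loads).** *Every $j$-piece satisfies $\operatorname{cost}(\gamma)\le A_j(\gamma)$. There is $\Lambda<\infty$, independent of $k$ and of the partitions, such that*
$$\int d_k\operatorname{cost}\,d\mu\le\tfrac12,\qquad\int t_k\operatorname{cost}\,d\mu\le\Lambda .$$

*Proof.* The blocks meeting an interval $I$ have total length at most $|I|+4R_j$. By (2), a $j$-piece therefore has $\sum_kd_k\le2n_j(\gamma)$. It also has $\sum_kt_k\le2\ell_{j+1}\|\gamma\|$. This proves the first claim.

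A header has $\sum_kd_k\le n(1+4R_j/R_{j+1})$ and $\sum_kt_k\le3R_{j+1}$. Its cost is thus at most $2e^{n(\beta_j+\delta_j/4)}$.

Translating a $(j+1)$-piece $\Gamma$ along the line gives
$$\int d_k(x,\Gamma)\,dx\le4R_j\,n_j(\Gamma),\qquad\int t_k(x,\Gamma)\,dx=\ell_{j+1}\|\Gamma\|. \tag{6}$$
For the first inequality, a target contributes at most $|B_k|/|I|$, on a set of $x$ of measure $|I|+|B_k|$. By (3) and (2), the primary and spare pieces contribute at most $4(\nu+2)R_jq_j\le1/4$ to the first integral.

By (4), the expected product of $A_j$ over the pieces of a bundle with header $(B',n)$ is at most $e^{n\delta_j/4}$. By the Mecke formula, the bundles with this header contribute at most
$$\frac2ne^{-n\delta_j/2}\Big(d_k(B',n)+\frac n{|B'|}\int_{B'}\!\int d_k(x,\Gamma)A_j(\Gamma)\,M_{j+1}(d\Gamma)\,dx\Big). \tag{7}$$
At most two blocks $B'$ meet $B_k$. Summing over $B'$ and $n$, and using (6) and $q_j\le1$, we obtain at most
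$$\sum_{n\ge1}2e^{-n\delta_j/2}\,\frac{8R_j}{R_{j+1}}\le\frac{32R_j}{\delta_jR_{j+1}}=\frac14 .$$
The second integral is bounded in the same way, with $t_k$ in place of $d_k$ in (7), because $\mathbb E^*\|T\|<\infty$. ∎

We now blur the loads. Let $Y^0_k$ be exponential with rate $\beta_j$, and let $G_k^0$ be geometric with $\mathbb P(G^0_k\ge n)=e^{-cn}$, $n\ge0$. All these variables are independent of one another and of $\mathcal O$. Set
$$Y_k=\tfrac12+d_k(\mathcal O)+Y_k^0,\qquad G_k=t_k(\mathcal O)+G_k^0 .$$
The next lemma shows that, whatever is observed elsewhere, a blurred load is never forced to be large.

**Lemma 7 (Conditional loads).** *Almost surely,*
$$\mathbb P(G_k=0\mid\text{all other }G_i\text{ and all }Y_i)\ge p_0:=(1-e^{-c})e^{-\Lambda},$$
$$\mathbb P(Y_k>y\mid\text{all }G_i\text{ and all other }Y_i)\le e^{-\beta_j(y-1)} .$$

*Proof.* Let $\mathcal G$ be either conditioning $\sigma$-field, and let $\operatorname{cost}'$ be the cost computed without the unobserved coordinate. For $F\in\mathcal G$, put $L(\zeta)=\mathbb P(F\mid\mathcal O=\zeta)$.

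Shifting an exponential law of rate $\beta_j$ by $d\ge0$ gives a law with density at most $e^{\beta_jd}$ relative to the original one. The geometric law has the corresponding property. Therefore $L(\zeta+\delta_o)\le\operatorname{cost}'(o)L(\zeta)$ for every object $o$.

For the first bound, let $S=\{o:t_k(o)>0\}$, a set of finite $\mu$-measure. Expanding according to the objects in $S$ gives
$$\mathbb P(F)\le\exp\Big(\int_S\operatorname{cost}'d\mu\Big)\,\mathbb P(F,\ \mathcal O(S)=0).$$
Hence $\mathbb P(t_k(\mathcal O)=0\mid\mathcal G)\ge e^{-\Lambda}$. The bound follows because $G_k^0$ is independent of $(\mathcal G,\mathcal O)$.

For the second bound, put $u=e^{\beta_jd_k}-1$. Expand $\prod_{o\in\mathcal O}(1+u(o))$ and apply the multivariate Mecke formula:
$$\mathbb E\big[e^{\beta_jd_k(\mathcal O)};F\big]=\sum_{n\ge0}\frac1{n!}\int\prod_{i=1}^nu(o_i)\;\mathbb EL\Big(\mathcal O+\sum_{i=1}^n\delta_{o_i}\Big)\,d\mu^n\le e^{\int u\operatorname{cost}'d\mu}\,\mathbb P(F).$$
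Since $u\operatorname{cost}'\le\beta_jd_k\operatorname{cost}$, Lemma 6 gives $\mathbb E[e^{\beta_jd_k(\mathcal O)}|\mathcal G]\le e^{\beta_j/2}$. It remains to integrate out $Y_k^0$. ∎

Order the blurred loads as $\dots,G_k,Y_k,G_{k+1},\dots$, and call $a$ a *cut* if $G_a=0$. This event says that $G_a^0=0$ and that no object has $b_a$ in its span. Objects to the left of $b_a$ load only earlier coordinates, and objects to the right load only later ones. Given the cut, the two sides are therefore independent.

Consequently, given the whole sequence $(G,Y)$, the configurations of objects in the *stretches* $(b_a,b_{a'})$ between successive cuts are independent.

Bayes' formula gives their laws. As *reference law* for a stretch, take the finite Poisson process of objects whose span begins in $(b_a,b_{a'})$. The conditional law has density proportional to
$$L(\zeta)=\prod_{a\le k<a'}e^{\beta_jd_k(\zeta)}1\{\tfrac12+d_k(\zeta)\le Y_k\}\ \prod_{a<k\le a'}e^{c\,t_k(\zeta)}1\{t_k(\zeta)\le G_k\}. \tag{8}$$
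The factor with $k=a'$ confines all objects to the stretch.

**Lemma 8 (Domination in a stretch).** *Under the law (8), the $j$-pieces of the objects can be realised as a subset of a Poisson process with intensity*
$$\Big(\frac{Y_k}{|B_k|}+\nu\,o_j(\gamma)\Big)dx\,M_j(d\gamma),\qquad x\in B_k,\quad a\le k<a'. \tag{9}$$

*Proof.* Put $m=\int dM_{j+1}$ and $m'=\int A_j\,dM_{j+1}$. Under $P_{j+1}$, given the root $j$-piece $\gamma$, the $(j+1)$-pieces issued from its level-$j$ targets are Poisson with intensity $f_\gamma(x)\,dx\,P_{j+1}$.

Since $w_{j+1}$ is multiplicative, under $M_{j+1}$ these pieces are Poisson with intensity $f_\gamma(x)\,dx\,M_{j+1}$. The root $j$-piece then has marginal measure
$$\widetilde M(d\gamma)=w_{j+1}(\gamma)\,e^{\varepsilon n_j(\gamma)(m-1)}P_j(d\gamma).$$
By Lemma 6, the expected cost of $\gamma$ together with all its descendant $j$-pieces is at most
$$K(\gamma)=A_j(\gamma)\,e^{\varepsilon n_j(\gamma)(m'-m)}.$$
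By (4) we have $m'-1\le\beta$, so (3) gives
$$K\widetilde M\le M_j. \tag{10}$$

Reveal the headers first, and then the $j$-pieces generation by generation, recording the origin of each piece. Note that $o_j(\Gamma)$ depends only on the root $j$-piece of $\Gamma$.

Under the reference law, generation $n$ is conditionally Poisson with an intensity of the form $r_n(x,\gamma)\,dx\,\widetilde M(d\gamma)$. For generation $0$,
$$r_0(x,\gamma)\le\Big(\nu\,o_j(\gamma)+\frac2{R_{j+1}}\Big)1_{(b_a,b_{a'})}(x)+\sum_{\text{headers }e}f_e(x).$$
For $n\ge1$, $r_n$ is the sum of the functions $f_e$ over generation $n-1$.

Under (8), the conditional density of generation $n$ with respect to this Poisson law is proportional to the reference expectation of $L$, given the headers and the generations up to $n$. Adding elements multiplies $L$ by at most their cost. Moreover, under the reference law distinct pieces of a generation have independent descendants. Adding $\gamma$ to generation $n$ thus multiplies the conditional density by at most $K(\gamma)$.

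By Lemma 1 and (10), we can use independent randomness to enlarge generation $n$ to a process $\Xi_n$ with the following property. Given the headers, the earlier generations and their enlargements, $\Xi_n$ is Poisson with intensity $\lambda_n=r_n\,dx\,M_j(d\gamma)$.

We have $2|B_k|/R_{j+1}\le1/2$, and $\sum_ef_e\le d_k/|B_k|$ on $B_k$. The indicators in (8) therefore ensure that $\sum_n\lambda_n\le\lambda$ almost surely, where $\lambda$ is the deterministic finite measure (9).

Add a last, conditionally Poisson, process of intensity $\lambda-\sum_n\lambda_n$. For every measurable $v\ge0$, the sequence
$$\exp\sum_{i\le n}\big(-\Xi_i(v)+\lambda_i(1-e^{-v})\big)$$
is a bounded martingale of mean one. It follows that the union of all these processes has Laplace functional $e^{-\lambda(1-e^{-v})}$. It is thus Poisson with intensity $\lambda$. ∎

*Proof of Proposition 5.* We generate first the blurred loads and then the objects.

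By independence across a cut, the law of $G_k$ or $Y_k$ given its whole past depends only on the values since the last cut $a$. It depends on the partitions only through the blocks of $\mathcal B_j$ and $\mathcal B_{j+1}$ that meet $[b_a,b_{k+1}]$. Choose versions of these laws, in coordinates relative to $b_a$, that satisfy the bounds of Lemma 7 everywhere.

Let $\xi_k$ be fresh uniform variables. The capacity $C_{B_k}$ has the law of $\lceil1+Y_k^0\rceil$. By conditional sampling from $C_{B_k}$, we can therefore produce i.i.d. uniform variables $\xi'_k$ with
$$C_{B_k}=\big\lceil1-\beta_j^{-1}\log(1-\xi_k')\big\rceil .$$
Starting with a cut at any index for which $\xi_k\le p_0$, generate $G_k$ and $Y_k$ successively as the $\xi_k$- and $\xi'_k$-quantiles of their conditional laws.

By Lemma 7, every later index with $\xi_k\le p_0$ is again a cut. Runs with different starting points therefore agree, and they define one two-sided sequence. This sequence has the right law, because the true sequence obeys the same recursion driven by its randomised probability integral transforms, which are i.i.d. uniform. The second bound of Lemma 7 gives
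$$Y_k\le C_{B_k}\qquad\text{for all }k .$$

So far we have used only the capacities and fresh variables. Given $(C,G,Y)$, the process $W_j$ is therefore still Poisson with intensity (5), which dominates (9). In each stretch, Lemma 8 gives a coupling of the law (8) with the law of $W_j$ in that stretch, under which all the $j$-pieces of the objects belong to $W_j$.

With one fresh variable per stretch, sample the objects from their conditional law given $W_j$ under this coupling. Given $(G,Y)$, the stretches then have independent configurations with the laws (8). Hence the objects form a copy of $\mathcal O$, and property 1 holds.

The objects whose span meets a bounded set are found by going left and right to the nearest indices with $\xi_k\le p_0$, and treating the finitely many stretches between them. This proves property 2. No step refers to the origin of time or to the numbering of the blocks. ∎

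We can now prove the main result.

**Theorem 9.** *Assume H1.*

1. *Under H2, properties (a), (b) and (c) are equivalent. In particular, $N$ has a local exact sampler if and only if $\mathbb Ee^{\theta D}<\infty$ for some $\theta>0$.*
2. *Under H3, $N$ has a local exact sampler.*

*Whenever it exists under these assumptions, the sampler can be chosen to return, locally, all the complete clusters that meet the window.*

*Proof.* By Lemma 2 and Proposition 4, it suffices to treat the interval model. Generate $S_1$ block by block, and apply Proposition 5 repeatedly.

By induction, $S_j$ is independent of $Q_1,\dots,Q_{j-1}$, so the processes $Q_j$ are independent. Their intensities add up to $\nu\,dx\,P(dT)$, whatever the partitions are. Their union is thus the required Poisson process of trees.

A piece $\gamma$ occupies part of $[0,1]$ for a set of root positions of measure at most $\|\gamma\|$. By (5) and (3), the expected number of such pieces in $W_j$ is at most
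$$\frac{2+1/\beta_1}{R_j}\,\mathbb E^*\|T\|+\nu\,\mathbb E^*\big[\|T\|\,o_j(T)\big],$$
which tends to $0$. Almost surely, there is therefore a first $j\ge2$ for which no piece of $W_j$ occupies part of $[0,1]$.

By property 2, this index is local, and so are the trees of $Q_1,\dots,Q_{j-1}$ that occupy part of $[0,1]$. By property 1, no tree of $Q_j,Q_{j+1},\dots$ does so. A bounded window is covered by finitely many unit intervals, which completes the proof. ∎

**Remark 1.** H2 cannot simply be dropped from the equivalence. Let $\mathbb P(Z=n)=2^{-n}/10$ for $n\ge1$, the remaining mass being on a sterile mark. Take
$$h(\cdot,n)=\sum_{i=1}^n1_{[3ni,\,3ni+2]}.$$
Then $\bar h=2/5$ and the cluster size has an exponential moment, so (c) holds.

The $n$ cells starting at $3n,6n,\dots,3n^2$ are all nonempty with probability at least a constant times $((1-e^{-1})/2)^n$. To see this, consider an ancestor of mark $n$ in $[-1,0)$.

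For small $\nu$, a local sampler would certify that a cell is empty, within some fixed radius, with probability at least $3/4$. By independence, the probability above would be at most $4^{-n}$ for large $n$. Since $(1-e^{-1})/2>1/4$, property (a) fails.

**Remark 2.** Theorem 9 is an existence result. The construction samples from exact conditional laws, and $p_0$ can be extremely small. We obtain no useful upper bound on the radius or on the running time.

For the Omori law the criterion can be made explicit, as the next section shows.

**Theorem 10.** *Let $h$ be given by (1), with $\bar h<1$. Then $N$ has a local exact sampler if and only if*
$$\mathbb E\exp\big(\theta\,k(Z)^{1/p}\big)<\infty\qquad\text{for some }\theta>0. \tag{11}$$

## 4 An application to seismology

A shock of productivity $k$ keeps the intensity above a fixed level for a time of order $k^{1/p}$. This explains why (11) is necessary. For sufficiency we must control the whole cascade, although under (11) the number of events in a cluster need not have an exponential moment.

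*Proof of Theorem 10.* Since H2 holds, we have to show that (11) is equivalent to (c). Leaving aside the trivial case $k(Z)=0$ almost surely, we normalise $\mathbb Ek(Z)=1$, so that $\int g=\bar h$. Write $k_i$ for the productivity of the event $T_i$ of $N_0$, with $T_0=0$. Constants $c,C>0$ may change from line to line.

*Necessity.* Counting only the children of the ancestor gives
$$\mathbb E[D\mid k_0]\ge\sum_{n\ge0}\big(1-e^{-k_0g(n+1)}\big)\ge c\,k_0^{1/p}-C .$$
By Jensen's inequality, (c) implies (11).

*Sufficiency.* Let $\psi=\sum_{n\ge1}g^{*n}$. Among $n$ delays with sum $t$, one is at least $t/n$. Hence
$$g^{*n}(t)\le n\bar h^{\,n-1}g(t/n)\le n^{p+1}\bar h^{\,n-1}g(t),$$
and so $\psi\le Cg$.

Let $\lambda_0(s)=\sum_ik_ig(s-T_i)$ be the intensity of the cluster, and put
$$\lambda^t(s)=\sum_{T_i\le t}k_ig(s-T_i),\qquad f_t=\lambda^t+\psi*\big(\lambda^t1_{(t,\infty)}\big).$$
The function $f_t$ is the forecast of $\lambda_0$ made at time $t$. It equals $\lambda_0$ on $[0,t]$.

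Since $\psi=g+\psi*g$, an event of productivity $k$ at time $t$ increases the forecast by $k\psi(\cdot-t)$. Between events, $\partial_tf_t=-\lambda_0(t)\psi(\cdot-t)$.

Choose $b$ with $\max(0,2/p-1)<b<1/p$, which is possible because $p>1$. Define
$$\varphi(x)=(1+x)^b-1,\qquad\Psi_t=\int_0^\infty\varphi(f_t(s))\,ds,\qquad J_t=\int_0^\infty\varphi'(f_{t-}(t+s))\,\psi(s)\,ds .$$
The function $\varphi$ is concave and subadditive. It satisfies $\varphi(x)\le\min(x,x^b)$ and $\varphi'(x)\le\min(1,x^{b-1})$. Because $pb<1<p$,
$$\int_0^\infty\min\big(xv^{-p},(xv^{-p})^b\big)\,dv=Cx^{1/p}. \tag{12}$$

Between events, $d\Psi_t/dt=-\lambda_0(t)J_t$. By concavity, subadditivity and (12), an event of productivity $k$ at time $t>0$ produces a jump
$$0\le\Delta_t(k)\le\min\big(kJ_t,\ Ck^{1/p}\big). \tag{13}$$
In the same way, $\Psi_0\le Ck_0^{1/p}$.

The Omori function satisfies $g(a+s)\ge g(a)(1+s/\kappa)^{-p}$ for $a,s>0$. Therefore $f_{t-}(t+s)\ge\lambda_0(t)(1+s/\kappa)^{-p}$. Together with $\psi\le Cg$ and (12), this gives $J_t\le C\min(1,\lambda_0(t)^{1/p-1})$. By the choice of $b$,
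$$\lambda_0(t)J_t^2\le C\varphi(\lambda_0(t)). \tag{14}$$

Now use $e^y-1-y\le y^2e^y$ for $y\ge0$, together with (13), (14) and $\mathbb Ek=1$. With expectations taken over the new productivity $k$ only,
$$\lambda_0(t)\Big(\mathbb E\big[e^{\theta\Delta_t(k)}-1\big]-\theta J_t\Big)\le\theta^2\lambda_0(t)J_t^2\;\mathbb E\big[k^2e^{C\theta k^{1/p}}\big]\le C_1\theta^2\varphi(\lambda_0(t)).$$
By (11), this holds for all sufficiently small $\theta>0$, with a fixed constant $C_1$. Hence
$$\exp\Big(\theta\Psi_t-C_1\theta^2\int_0^t\varphi(\lambda_0(s))\,ds\Big)$$
is a nonnegative local supermartingale, and therefore a supermartingale.

We have $\Psi_t\ge\int_0^t\varphi(\lambda_0)$. Taking also $\theta\le1/(2C_1)$ and letting $t\to\infty$, we obtain
$$\mathbb E\exp\Big(\frac\theta2\int_0^\infty\varphi(\lambda_0(s))\,ds\Big)\le\mathbb Ee^{\theta\Psi_0}<\infty .$$

Finally, $\rho_n$ varies by a bounded factor on $(0,1]$, and $\lambda_0(n+s)\ge\rho_n(s)$. Thus
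$$u_n\le C\min(1,\rho_n(1))\le C\int_n^{n+1}\varphi(\lambda_0(s))\,ds .$$
So $U$ has an exponential moment, and Lemma 3 gives (c). ∎

In the ETAS model the mark is a magnitude $M\ge M_0$, and the productivity is $k=10^{\alpha(M-M_0)}$.

**Corollary 11.** *Consider a subcritical ETAS model with $p>1$ and $\alpha>0$.*

1. *If magnitudes are bounded, a local exact sampler exists.*
2. *If $M-M_0$ is exponential (the Gutenberg–Richter law), none exists.*
3. *Suppose that the seismic moment $10^{3(M-M_0)/2}$ has the tapered survival function $s^{-a}e^{-(s-1)/s_c}$, $s\ge1$, with $a,s_c>0$, as in [7]. Then a local exact sampler exists if and only if $\alpha\le3p/2$.*

*Proof.* In the first case $k$ is bounded, and in the second it has a Pareto law. In the third, $k^{1/p}$ is the seismic moment raised to the power $2\alpha/(3p)$. Apply Theorem 10. ∎

The first case includes $1<p\le2$. There $\mathbb ET_E=\infty$, so infinitely many ancestors older than any given cut-off have descendants after time $0$.

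**Remark 3.** For the model (1) with $\bar h>0$, two features of the sampler are unavoidable.

First, it must read noise on both sides of the window. Suppose that, for every $t$, the process before $t$ were a function of the noise before $t$. An event of positive probability in $\sigma(\Pi_r)$ that forces $N[0,1)=0$ would then be independent of $N$ before $-r$. The conditional probability of $N[0,1)=0$ given that past would be bounded away from zero. This is impossible, since the excitation due to that past is unbounded.

Second, the radius has a heavy tail. Let $X_n=1\{N[n,n+1)=0\}$, and let $m_n$ be the mean number of clusters meeting both cell $0$ and cell $n$. Then
$$\operatorname{Cov}(X_0,X_n)=(\mathbb EX_0)^2(e^{m_n}-1)\ge cn^{-p},$$
as one sees by considering an ancestor and one of its children. On the other hand, $\operatorname{Cov}(X_0,X_{3r})$ is at most four times the probability that the radius for $[0,1)$ exceeds $r$. That probability is therefore at least $cr^{-p}$, for every local exact sampler.
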